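# Learning Polynomial Transformations without Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Zhang proved that a smoothed quadratic transformation of an $r$-dimensional Gaussian with $\Omega(r^2)$ outputs can be learned in polynomial time. We give a short proof by linear algebra. After whitening, each sample represents a rank-one matrix. Contracting the third central moment with one sample gives a Gram matrix of rank $r$, and any factorization of it yields the parameters in closed form. The same formula solves noisy tensor ring decomposition with error linear in the noise. We also reprove their learning theorem for odd degree and remove its low-rank hypothesis.

## 1 Introduction

A generative model produces data by applying a map to a hidden Gaussian seed. In the first nonlinear case, each coordinate of the map is a quadratic form. The learner sees independent copies of
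$$z=(x^\top Q_1^*x,\dots,x^\top Q_d^*x),\qquad x\sim\mathcal N(0,I_r),$$
and must find the matrices $Q_a^*$ up to a common rotation of $\mathbb R^r$.

The main theorem of Chen, Li, Li and Zhang [CLLZ22] says that this takes polynomial time if $d\ge\Omega(r^2)$ and the matrices have been slightly perturbed at random. They prove identifiability inside the sum-of-squares proof system, break the rotational symmetry with extra constraints, and round a semidefinite relaxation. This paper starts from a more direct question:

> *Can the matrices be read off from the data by a formula?*

**Tensor ring decomposition.** Up to constants, the second and third central moments of $z$ are $\operatorname{Tr}(Q_a^*Q_b^*)$ and $\operatorname{Tr}(Q_a^*Q_b^*Q_c^*)$. Recovering the matrices from these numbers is called tensor ring decomposition, and [CLLZ22] reduce learning to it. The reduction discards the samples. Keeping just one of them makes the problem much easier.

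### 1.1 Our Contributions

**Quadratic transformations and tensor ring decomposition.** Our main contribution is a new proof of the following theorem. The informal statements assume parameters of polynomially bounded norm.

**Theorem 1.1** (Informal, see Theorem 6.1). *If $d\ge\binom{r+1}2$, then with probability one over the smoothing, a smoothed quadratic transformation can be learned to parameter error $\varepsilon$ with $\operatorname{poly}(r,1/\varepsilon)$ samples in time $\operatorname{poly}(r,1/\varepsilon)\cdot d$.*

The proof consists of two Gram factorizations and one matrix identity. It needs no convex relaxation, symmetry breaking, simultaneous diagonalization or random matrix estimate. It is complete at the end of Section 6.

When only moments are given, a top eigenvector can take the place of the sample.

**Theorem 1.2** (Informal, see Theorem 7.1). *If $d\ge r(r+1)$, then with probability $1-e^{-\Omega(r^2)}$ over a smoothing of size $\rho$, tensor ring decomposition with noise $\eta$ can be solved to error $\operatorname{poly}(r,1/\rho)\cdot\eta$ in time $\operatorname{poly}(r)\cdot d$.*

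**Higher-degree transformations.** The second learning theorem of [CLLZ22] covers constant odd degree $\omega$, tensors of constant rank $\ell$, and $d\ge r^{\Omega(\omega\ell)}$. Working with whitened samples removes the restriction on the rank.

**Theorem 1.3** (Informal, see Theorem 8.1). *For constant odd $\omega$ and $d\ge\binom{r+\omega-1}{\omega}$, the conclusion of Theorem 1.1 holds for smoothed degree-$\omega$ transformations of any rank.*

The proof bypasses the low-rank factorization theorem of [CLLZ22], which recovers low-rank tensors from second moments alone. We do not reprove that intermediate result.

## 2 Generative Model and Inverse Problems

We use the model of [CLLZ22]. Let $r\ge2$, let $V$ be the Euclidean space of symmetric tensors in $(\mathbb R^r)^{\otimes\omega}$, and let $m=\dim V=\binom{r+\omega-1}{\omega}$. The symbol $\|\cdot\|$ always denotes the Euclidean or Frobenius norm.

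**Definition 2.1** (Polynomial transformations). A *network* is a list $T_1^*,\dots,T_d^*\in V$. It defines the linear map $M:V\to\mathbb R^d$ with $(MX)_a=\langle T_a^*,X\rangle$. Its *transformation* is the law of $z=Mx^{\otimes\omega}$ for $x\sim\mathcal N(0,I_r)$. When $\omega=2$ we write $Q_a^*$ for $T_a^*$.

**Definition 2.2** (Smoothed networks). Let $\rho>0$.

- A quadratic network is *$\rho$-fully-smoothed* if $Q_a^*=\overline Q_a+\frac\rho rG_a$. Here the $\overline Q_a$ are arbitrary symmetric matrices, and the $G_a$ are independent symmetric matrices with independent $\mathcal N(0,1)$ entries on and above the diagonal.
- A network is *$\rho$-componentwise-smoothed* of rank $\ell\ge1$ if $T_a^*=\sum_{i=1}^\ell(\overline v_{a,i}+\frac\rho{\sqrt r}g_{a,i})^{\otimes\omega}$. Here the $\overline v_{a,i}$ are arbitrary and the $g_{a,i}\sim\mathcal N(0,I_r)$ are independent.

**Definition 2.3** (Parameter distance).
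$$d_{\mathsf G}(\{T_a^*\},\{\widehat T_a\})=\min_{U\in O(r)}\max_a\|U^{\otimes\omega}T_a^*-\widehat T_a\|.$$

Coupling the two seeds by the optimal $U$ shows that the transformations are at 2-Wasserstein distance at most $(d\,\mathbb E\|x\|^{2\omega})^{1/2}d_{\mathsf G}$. Thus each parameter guarantee below gives a Wasserstein guarantee after rescaling $\varepsilon$ by this factor.

Throughout, $\varepsilon,\delta\in(0,1/3)$, and $R\ge1$ is a known bound on $\max_a\|T_a^*\|$. Time counts arithmetic operations on reals, with the singular value decomposition as a polynomial-time primitive.

### 2.1 Inverse Problems

**Definition 2.4** (Tensor ring decomposition). The input consists of arrays $S,T$ with
$$|S_{ab}-\operatorname{Tr}(Q_a^*Q_b^*)|\le\eta,\qquad |T_{abc}-\operatorname{Tr}(Q_a^*Q_b^*Q_c^*)|\le\eta\qquad(a,b,c\in[d]).$$
The task is to approximate $\{Q_a^*\}$ in parameter distance.

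## 3 Technical Overview

**Quadratic transformations.** Suppose the moments are exact. The covariance of $z$ is $2MM^\top$. Factoring it gives coordinates for the $Q_a^*$ in an unknown orthonormal basis of $V$. In that same basis, the third central moment gives the form $\operatorname{Tr}(XYZ)$, and a normalized sample gives a projector $P=uu^\top$. Now
$$\operatorname{Tr}(PXY)=\langle Xu,Yu\rangle.$$
Factoring this Gram matrix gives the map $X\mapsto Xu$ from $V$ to $\mathbb R^r$, up to a rotation of $\mathbb R^r$. This is exactly the ambiguity that the problem allows. The adjoint map supplies the matrices $(uv^\top+vu^\top)/2$, and the trace of $Q_a^*$ against two such matrices reveals an entry of $Q_a^*$.

**Higher-degree transformations.** For odd $\omega$, whitening gives an unknown orthonormal basis of the degree-$\omega$ forms on the sphere. This space contains the linear functions, and they turn out to be the top singular subspace of the flattened fourth moment. Projecting the samples onto it recovers their seeds. What remains is linear regression.

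## 4 Related Work

**Pushforwards and tensor rings.** The model, the use of the two trace moments, and the observation that second moments leave only a rotation of $V$ undetermined all come from [CLLZ22]. We use none of their lemmas.

The closest later work known to us is by Chen, Chen and Zhang [CCZ25]. They give a finite-step algorithm for exact tensor ring decomposition by blockwise simultaneous diagonalization, with a symmetric variant, a refinement for noisy data, and an application to pushforwards. (This summary is from memory; we could not consult the full text.) Our proof of Theorem 1.1 factors a single slice whose nonzero eigenvalues are $1$ and $1/2$ for every instance. It therefore has no eigenvalues to separate and no blocks to align.

Ahuja, Mahajan, Wang and Bengio [AMWB23] show that a polynomial decoder with a full-column-rank coefficient matrix determines its latent variables up to an affine map. Theorem 8.1 gives an efficient finite-sample algorithm under the analogous rank condition.

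**Algebraic and spectral methods.** Whitening is standard in the method of moments [AGHKT14]. Lemma 6.2 is a concrete form of the Peirce decomposition of the Jordan algebra of symmetric matrices [FK94, Chapter IV]. Using a rank-one element to put coordinates on a matrix algebra is a known idea [IRS12], as is diagonalizing a random element [MKKK10]. Lemma 5.2 is a variant of a Procrustes bound in [TBSSR16]. The eigenspace of linear spherical harmonics has been used to recover latent positions in random geometric graphs [AD19, FZ26].

## 5 Preliminaries

We write $\|A\|_{\rm op}$, $\sigma_k(A)$ and $A^+$ for the operator norm, the $k$-th largest singular value and the pseudoinverse.

**Lemma 5.1** (Smoothed networks span). *In either smoothed model, if $d\ge m$ then the network almost surely spans $V$. Equivalently, $M$ is injective.*

*Proof.* For $a\le m$, condition on $T_1^*,\dots,T_{a-1}^*$ and choose a nonzero $X\in V$ orthogonal to them. Then $\langle X,T_a^*\rangle$ is a nonconstant polynomial in fresh Gaussian variables, so it is almost surely nonzero. ∎

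For a symmetric matrix $G$, let $\mathsf{Factor}_k(G)$ have as columns the top $k$ orthonormal eigenvectors of $G$, each scaled by $\sqrt{\max(\lambda,0)}$, where $\lambda$ is its eigenvalue. If $\widehat A=\mathsf{Factor}_k(G)$, then $\widehat A\widehat A^\top$ is a nearest matrix to $G$ among positive semidefinite matrices of rank at most $k$.

**Lemma 5.2** (Gram factorization). *Let $A$ have $k$ linearly independent columns and let $\widehat A=\mathsf{Factor}_k(G)$. For some $U\in O(k)$,*
$$\|\widehat A-AU\|\le3\|G-AA^\top\|/\sigma_k(A).$$

*Proof.* By polar decomposition, choose $U$ so that $(AU)^\top\widehat A$ is symmetric positive semidefinite. Put $D=\widehat A-AU$ and $E=\widehat A+AU$. Then $E^\top D$ is symmetric and $E^\top E\succeq\sigma_k(A)^2I$. Hence
$$4\|\widehat A\widehat A^\top-AA^\top\|^2=\|ED^\top+DE^\top\|^2=2\|ED^\top\|^2+2\|E^\top D\|^2\ge2\sigma_k(A)^2\|D\|^2.$$
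The nearest-matrix property gives $\|\widehat A\widehat A^\top-AA^\top\|\le2\|G-AA^\top\|$. ∎

**Corollary 5.3** (Whitening). *Let $A:V\to\mathbb R^d$ be injective. Let $\Gamma$ be a symmetric operator on $V$ with $\|\Gamma-I\|\le\xi\le1/2$, and let $\widehat A=\mathsf{Factor}_m(A\Gamma A^\top)$. Under some isometric identification of $\mathbb R^m$ with $V$,*
$$\widehat A=A\Gamma^{1/2},\qquad\widehat A^+A=\Gamma^{-1/2},\qquad\|\Gamma^{\pm1/2}-I\|_{\rm op}\le\xi.$$

*Proof.* The first identity is Lemma 5.2 for $A\Gamma^{1/2}$, with zero error. The second follows from $\widehat A^+\widehat A=I$. The inequality holds eigenvalue by eigenvalue. ∎

The identification is used only in the analysis. The algorithms work in $\mathbb R^m$.

**Fact 5.4** (Moment estimation). *Let $f:\mathbb R^r\to\mathbb R^N$ have polynomial entries of degree at most $k$, and let $x_1,\dots,x_n$ be independent standard Gaussian vectors. With probability at least $1-\delta$,*
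$$\Big\|\frac1n\sum_if(x_i)-\mathbb Ef\Big\|\le e\,\big(1+\ln(N/\delta)\big)^{k/2}\sqrt{\mathbb E\|f\|^2/n}.$$

Indeed, Gaussian hypercontractivity [O'D14] gives $\|p\|_{L^q}\le(q-1)^{k/2}\|p\|_{L^2}$ when $\deg p\le k$ and $q\ge2$. Apply it and Markov's inequality to each coordinate of the error, with $q=2+\ln(N/\delta)$.

## 6 Learning Quadratic Transformations

In this section and the next, $\omega=2$. Thus $V$ is the space of symmetric $r\times r$ matrices and $m=\binom{r+1}2\le r^2$.

**Theorem 6.1.** *Suppose $Q_1^*,\dots,Q_d^*$ span $V$. This holds almost surely for a $\rho$-fully-smoothed network whenever $\rho>0$ and $d\ge m$. Given*
$$n=\operatorname{poly}(r,\log(1/\delta))\cdot(R/\varepsilon)^2$$
*samples, Algorithm 1 runs in time $\operatorname{poly}(n)\cdot d$. With probability at least $1-\delta$, its output satisfies $d_{\mathsf G}(\{Q_a^*\},\{\widehat Q_a\})\le\varepsilon$.*

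The bounds do not involve $\rho$ because the samples are exact. Section 7 treats inexact data, where $\rho$ enters polynomially.

### 6.1 A Formula for the Parameters

Let $\tau(X,Y,Z)=\operatorname{Tr}(XYZ)$, which is a symmetric 3-tensor on $V$. For any symmetric 3-tensor $t$, let $t[X]$ be the symmetric operator with bilinear form $t(X,\cdot,\cdot)$. Since $|\operatorname{Tr}(XYZ)|\le\|X\|\|Y\|\|Z\|$, we have
$$\|\tau[X]\|_{\rm op}\le\|X\|,\qquad\|\tau[X]\|\le r\|X\|,\qquad\|\tau\|\le r^2.\tag{1}$$
For a linear map $J:\mathbb R^r\to V$ and vectors $p,q\in V$, define the $r\times r$ matrix
$$\Phi(t,J,p,q)=4J^\top t[q]J-(J^\top p)(J^\top q)^\top-(J^\top q)(J^\top p)^\top-\langle p,q\rangle I_r.\tag{2}$$
This expression can be evaluated in any orthonormal basis of $V$.

**Lemma 6.2** (Exact recovery). *Let $u$ be a unit vector, let $P=uu^\top$, and let $Jv=(uv^\top+vu^\top)/2$. Then $\tau[P]=JJ^\top$, the singular values of $J$ lie in $[1/\sqrt2,1]$, and*
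$$\Phi(\tau,JU,P,Q)=U^\top QU\qquad\text{for all }Q\in V,\ U\in O(r).$$

*Proof.* We have $J^\top X=Xu$ and $\operatorname{Tr}(PXY)=\langle Xu,Yu\rangle$, so $\tau[P]=JJ^\top$. The singular value bounds follow from $\|Jv\|^2=(\|v\|^2+\langle u,v\rangle^2)/2$. Next,
$$\begin{aligned}4\tau(Q,Jv,Jw)&=\operatorname{Tr}\big(Q(uv^\top+vu^\top)(uw^\top+wu^\top)\big)\\&=v^\top Qw+\langle v,u\rangle\langle Qu,w\rangle+\langle v,Qu\rangle\langle u,w\rangle+\langle P,Q\rangle\langle v,w\rangle.\end{aligned}$$
Since $u=J^\top P$ and $Qu=J^\top Q$, this says that $\Phi(\tau,J,P,Q)=Q$. Replacing $J$ by $JU$ conjugates every term of (2) by $U$. ∎

**Lemma 6.3** (Stability). *Let $\zeta\le1/r$. Suppose that $\widehat\tau$ is symmetric and that, for some unit vector $u$ and all $a$,*
$$\|\widehat\tau-\tau\|\le\zeta,\qquad\|\widehat p-uu^\top\|\le\zeta,\qquad\|\widehat q_a-Q_a^*\|\le R\zeta.$$
*Set*
$$\widehat J=\mathsf{Factor}_r(\widehat\tau[\widehat p]),\qquad\widehat Q_a=\Phi(\widehat\tau,\widehat J,\widehat p,\widehat q_a).\tag{3}$$
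*Then $d_{\mathsf G}(\{Q_a^*\},\{\widehat Q_a\})=O(rR\zeta)$.*

*Proof.* Take $P,J$ as in Lemma 6.2. By (1),
$$\|\widehat\tau[\widehat p]-JJ^\top\|\le\|\widehat\tau-\tau\|\|\widehat p\|+\|\tau[\widehat p-P]\|\le2r\zeta.$$
In the same way, $\|\widehat\tau[\widehat q_a]-\tau[Q_a^*]\|\le2rR\zeta$. Lemma 5.2 gives a single $U\in O(r)$ with $\|\widehat J-JU\|\le9r\zeta$.

Now compare $\widehat Q_a$ with $\Phi(\tau,JU,P,Q_a^*)=U^\top Q_a^*U$ by replacing one factor of (2) at a time. The quantities $\|JU\|_{\rm op}$ and $\|P\|$ are $O(1)$, while $\|\tau[Q_a^*]\|_{\rm op}$ and $\|Q_a^*\|$ are $O(R)$. The same bounds hold for their estimates. Since $\|I_r\|=\sqrt r$, each of the constantly many replacements costs $O(rR\zeta)$. ∎

### 6.2 Proof of Theorem 6.1

> **Algorithm 1.** The input is $z_1,\dots,z_n$. Bars denote sample means.
>
> 1. Compute $\widehat A=\mathsf{Factor}_m\big(\frac1{2n}\sum_i(z_i-\bar z)(z_i-\bar z)^\top\big)$ and $y_i=\widehat A^+z_i$.
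> 2. Set $\widehat q_a=\widehat A^\top e_a$, $\ \widehat\tau=\frac1{8n}\sum_i(y_i-\bar y)^{\otimes3}$ and $\widehat p=y_1/\|y_1\|$.
> 3. Output the matrices (3).

The claim about smoothed networks is Lemma 5.1. Write $z_i=Mw_i$ with $w_i=x_ix_i^\top\in V$.

Diagonalizing $X\in V$ shows that $x^\top Xx$ has variance $2\operatorname{Tr}X^2$ and third central moment $8\operatorname{Tr}X^3$. By polarization, $w_i$ has covariance $2I$ and third central moment $8\tau$. Put
$$\Gamma=\frac1{2n}\sum_i(w_i-\bar w)^{\otimes2},\qquad\widetilde\tau=\frac1{8n}\sum_i(w_i-\bar w)^{\otimes3}.$$
These are fixed polynomials in the first three raw empirical moments of the $w_i$, whose expectations have norm $\operatorname{poly}(r)$. By Fact 5.4, for any $\xi\le1/2$, taking $n=\operatorname{poly}(r,\log(1/\delta))/\xi^2$ ensures with probability at least $1-\delta$ that
$$\|\Gamma-I\|\le\xi,\qquad\|\widetilde\tau-\tau\|\le\xi.\tag{4}$$

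Step 1 factors exactly the matrix $M\Gamma M^\top$. Under the identification of Corollary 5.3, therefore,
$$\widehat q_a=\Gamma^{1/2}Q_a^*,\qquad\widehat\tau=(\Gamma^{-1/2})^{\otimes3}\widetilde\tau,\qquad\widehat p=\frac{\Gamma^{-1/2}(uu^\top)}{\|\Gamma^{-1/2}(uu^\top)\|},\quad\text{where }u=\frac{x_1}{\|x_1\|}.$$
Since $\|\Gamma^{\pm1/2}-I\|_{\rm op}\le\xi$, these are within $R\xi$ of $Q_a^*$, within $O(r^2\xi)$ of $\tau$, and within $2\xi$ of $uu^\top$, respectively. Take $\xi=c\varepsilon/(r^3R)$ for a small absolute constant $c$. Lemma 6.3 with $\zeta=O(r^2\xi)$ bounds the error by $O(r^3R\xi)\le\varepsilon$.

Step 1 is a thin singular value decomposition of the centered $d\times n$ data matrix. It and the remaining steps take time $\operatorname{poly}(n)\cdot d$. ∎

## 7 Tensor Ring Decomposition

**Theorem 7.1.** *Let $M_0$ consist of the first $k$ rows of $M$, where $k=d$ is allowed, and suppose $\sigma_m(M_0)\ge\kappa>0$. There is an algorithm for tensor ring decomposition that, given $k,\kappa,\eta$, runs in time $\operatorname{poly}(k,\log(1/\delta))\cdot d$ and with probability at least $1-\delta$ achieves*
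$$d_{\mathsf G}(\{Q_a^*\},\{\widehat Q_a\})\le\operatorname{poly}(k,R,1/\kappa)\cdot\eta.$$
*A $\rho$-fully-smoothed network with $d\ge2m$ satisfies the hypothesis with $k=2m$ and $\kappa=\rho/r^2$, except with probability at most $m(0.8)^{m+1}$.*

No sample is available here, so we need another source of a rank-one matrix.

### 7.1 Finding a Rank-One Matrix

The *gap* of a symmetric operator is the difference between its two largest eigenvalues.

**Lemma 7.2.** *Let $g$ be a uniformly random unit vector of $V$. With probability at least $1/2$, the gap of $\tau[g]$ is at least $1/(128r^2)$. Whenever the gap is positive, the top unit eigenvectors are $\pm uu^\top$ for a unit vector $u$.*

*Proof.* Write $g=G/\|G\|$ with $G$ standard Gaussian in $V$. Let $G$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and orthonormal eigenvectors $u_i$. The operator $\tau[G]$ sends $X$ to $(GX+XG)/2$. It has the eigenbasis $u_iu_j^\top+u_ju_i^\top$ for $i\le j$, with eigenvalues $(\lambda_i+\lambda_j)/2$. This proves the second claim and shows that the gap of $\tau[g]$ is $(\lambda_1-\lambda_2)/(2\|\lambda\|)$.

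The ordered eigenvalues have density proportional to $e^{-\|\lambda\|^2/2}\prod_{i<j}(\lambda_i-\lambda_j)$ [AGZ10, Theorem 2.5.2, rescaled]. Let $s=1/(32r)$, and let $B$ be the set of ordered $\lambda$ with $\|\lambda\|\le2r$ and $\lambda_1-\lambda_2<s$.

The eight translates $B+jse_1$, for $0\le j\le7$, are disjoint. Each translation does not decrease the product, and it multiplies the exponential by at least $e^{-1/2-1/32}>1/2$. Hence $\Pr[B]\le1/4$. Also $\Pr[\|\lambda\|>2r]\le m/(4r^2)\le1/4$. Outside these two events the gap is at least $s/(4r)$. ∎

### 7.2 Proof of Theorem 7.1

We may assume that $\eta$ is below a suitable inverse polynomial in $k,R,1/\kappa$, since otherwise the zero matrices meet the bound. Note that $k\ge m\ge r$.

**Whitening.** Let $S_0,T_0$ be the symmetrized restrictions of $S,T$ to indices in $[k]$, and let $s_a=(S_{1a},\dots,S_{ka})$. These are within $k^{3/2}\eta$ of $M_0M_0^\top$, $M_0^{\otimes3}\tau$ and $M_0Q_a^*$, respectively. Compute
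$$\widehat A=\mathsf{Factor}_m(S_0),\qquad\widehat\tau=(\widehat A^+)^{\otimes3}T_0,\qquad\widehat q_a=\widehat A^+s_a.$$
By Lemma 5.2, we can identify $\mathbb R^m$ with $V$ so that $\|\widehat A-M_0\|\le3k^{3/2}\eta/\kappa\le\kappa/2$. Then
$$\|\widehat A^+\|_{\rm op}\le2/\kappa,\qquad\|\widehat A^+M_0-I\|=\|\widehat A^+(M_0-\widehat A)\|\le6k^{3/2}\eta/\kappa^2.$$
It follows that $\|\widehat\tau-\tau\|$ and all $\|\widehat q_a-Q_a^*\|$ are at most some $\xi=\operatorname{poly}(k,R,1/\kappa)\cdot\eta$.

**Recovery.** Draw $\lceil\log_2(1/\delta)\rceil$ independent uniform unit vectors, and keep the vector $g$ for which $\widehat\tau[g]$ has the largest gap. Every draw satisfies $\|\widehat\tau[g]-\tau[g]\|\le\xi$. By Lemma 7.2 and Weyl's inequality, with probability at least $1-\delta$ the chosen $\tau[g]$ has gap at least $1/(128r^2)-4\xi=\Omega(r^{-2})$.

We use the Davis–Kahan theorem in the following form [YWS15, Theorem 2].

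**Fact 7.3.** *Let $H,\widehat H$ be symmetric, with $\gamma=\lambda_j(H)-\lambda_{j+1}(H)>0$. Let the columns of $W,\widehat W$ be orthonormal bases for the spans of their top $j$ eigenvectors. Then $\|\widehat W-WU\|\le3\|\widehat H-H\|/\gamma$ for some $U\in O(j)$.*

Thus a top unit eigenvector $\widehat p$ of $\widehat\tau[g]$ is within $O(r^2\xi)$ of $\pm P$ for a rank-one projector $P$. Since $\tau(P,P,P)=1$, choosing the sign so that $\widehat\tau(\widehat p,\widehat p,\widehat p)>0$ selects $+P$. Output (3). By Lemma 6.3, the error is $O(r^3R\xi)$. Each index $a$ costs $\operatorname{poly}(k)$ operations, which gives the time bound.

**Smoothed networks.** Take $k=2m$. Use the orthonormal basis of $V$ consisting of $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$. The columns of $M_0$ are then independent spherical Gaussians with arbitrary means and coordinate standard deviation at least $\rho/r$.

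Condition on all columns but one, and choose $m+1$ orthonormal directions orthogonal to them. The coordinates of the remaining column in these directions are independent. Each lies in $[-\rho/r,\rho/r]$ with probability at most $2/\sqrt{2\pi}<0.8$. So, except with probability at most $m(0.8)^{m+1}$, every column is at distance at least $\rho/r$ from the span of the others. In that case every $v\in\mathbb R^m$ satisfies
$$\|M_0v\|\ge(\rho/r)\|v\|_\infty\ge(\rho/r^2)\|v\|.\qquad∎$$

**Remark 7.4** (Robust identifiability). Suppose a second symmetric network has pair and triple traces within a sufficiently small $\eta$ of those of $\{Q_a^*\}$. Its Gram matrix shows that it satisfies the hypotheses with $2R$ and $\kappa/2$. The two networks then explain a common input, so some output of the algorithm is close to both. Their parameter distance is therefore at most $\operatorname{poly}(k,R,1/\kappa)\cdot\eta$.

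**Remark 7.5** (Inexact data). On the event (4), the empirical central moments, divided by $2$ and $8$, form an input with $\eta\le R^3\xi$. Hence Theorem 7.1 also learns smoothed quadratic transformations from $\operatorname{poly}(r,R,1/\rho,1/\varepsilon,\log(1/\delta))$ samples in time linear in $d$, while tolerating arbitrary additional moment errors of inverse polynomial size.

## 8 Higher-Degree Transformations

Let $\omega\ge3$ be odd. The symbol $\Lambda$ denotes a bound of the form $(r+\omega)^{O(\omega)}$ that may change from line to line.

**Theorem 8.1.** *Suppose $T_1^*,\dots,T_d^*$ span $V$. This holds almost surely for a $\rho$-componentwise-smoothed network of any rank whenever $\rho>0$ and $d\ge m$. Given*
$$n=\big((r+\omega)\log(1/\delta)\big)^{O(\omega)}(R/\varepsilon)^2$$
*samples, Algorithm 2 runs in time $\operatorname{poly}(n)\cdot d$. With probability at least $1-\delta$, its output satisfies $d_{\mathsf G}(\{T_a^*\},\{\widehat T_a\})\le\varepsilon$.*

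### 8.1 Finding the Linear Functions

Give the unit sphere in $\mathbb R^r$ its uniform probability measure. Let $\mathcal P_j$ be the space of homogeneous degree-$j$ polynomials restricted to the sphere, and let $\Pi_j$ be the orthogonal projector onto it in $L^2$. Multiplication by $\|u\|^2=1$ shows that $\mathcal P_1\subset\mathcal P_3\subset\cdots$.

Put $\nu=r/2$ and define the Gegenbauer polynomials by $\sum_jC_j(t)s^j=(1-2st+s^2)^{-\nu}$. We need two classical facts.

**Fact 8.2.** *The integral kernel of $\Pi_j$ is $C_j(\langle u,v\rangle)$.*

Indeed, $\mathcal P_j$ is the orthogonal sum of the spaces of spherical harmonics of degrees $j,j-2,\dots$. The projection kernels of the harmonic spaces have generating function $(1-s^2)(1-2s\langle u,v\rangle+s^2)^{-r/2}$ [ABR01, Chapter 5]. Divide by $1-s^2$.

**Fact 8.3** (Dougall's formula [DLMF, 18.18.22]). *With $(a)_k=a(a+1)\cdots(a+k-1)$,*
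$$C_iC_j=\sum_{k=0}^{\min(i,j)}\frac{(i+j-2k+\nu)\,(i+j-2k)!\,(\nu)_k(\nu)_{i-k}(\nu)_{j-k}(2\nu)_{i+j-k}}{(i+j-k+\nu)\,k!\,(i-k)!\,(j-k)!\,(\nu)_{i+j-k}(2\nu)_{i+j-2k}}\,C_{i+j-2k}.$$

For $i+j\le3\omega$, each coefficient is a ratio of products of $O(\omega)$ numbers in $[1,r+3\omega]$, so it is at least $1/\Lambda$. Since $\omega$ is odd, $C_{\omega-1}$ occurs in $C_\omega^2$, and $C_1$ occurs in $C_{\omega-1}C_\omega$. Therefore
$$C_\omega^3=\sum_{j\le3\omega,\ j\text{ odd}}a_jC_j,\qquad a_j\ge0,\qquad a_1\ge1/\Lambda.\tag{5}$$

Let $\Sigma$ be the second moment operator of $x^{\otimes\omega}$ on $V$. The top-degree Hermite component of $\langle X,x^{\otimes\omega}\rangle$ has squared $L^2$ norm $\omega!\|X\|^2$, so $\Sigma\succeq I$. Define
$$\mu=\mathbb E\|x\|^{2\omega},\qquad\phi(x)=\Sigma^{-1/2}x^{\otimes\omega},\qquad F=\mathbb E\,\phi(x)^{\otimes4},$$
and view $F$ as an $m\times m^3$ matrix. The quantities $\mu$, $\|F\|$ and $\mathbb E\|\phi(x)\|^8$ are all at most $\Lambda$.

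**Lemma 8.4.** *We have $\lambda_r(FF^\top)-\lambda_{r+1}(FF^\top)\ge1/\Lambda$. The top eigenspace of $FF^\top$ is the range of an isometry $W:\mathbb R^r\to V$ with*
$$\sqrt{\mu/r}\;W^\top\phi(x)=\|x\|^{\omega-1}x\qquad\text{for all }x.$$

*Proof.* For a unit vector $u$, let $\psi(u)=\sqrt\mu\,\phi(u)$. The length and direction of a Gaussian vector are independent, so
$$\mathbb E_u\psi\psi^\top=I,\qquad F=\beta\,\mathbb E_u\psi^{\otimes4},\quad\text{where }\beta=\mathbb E\|x\|^{4\omega}/\mu^2\ge1.$$
Thus $X\mapsto f_X=\langle X,\psi(\cdot)\rangle$ is an isometry from $V$ onto $\mathcal P_\omega$, and Fact 8.2 gives $\langle\psi(u),\psi(v)\rangle=C_\omega(\langle u,v\rangle)$. By (5),
$$\langle X,FF^\top Y\rangle=\beta^2\,\mathbb E_{u,v}\big[f_X(u)\,C_\omega(\langle u,v\rangle)^3f_Y(v)\big]=\beta^2\sum_ja_j\langle f_X,\Pi_jf_Y\rangle.$$
The projectors are nested. Hence $\sum_ja_j\Pi_j$ acts as the scalar $\sum_ja_j$ on the $r$-dimensional space $\mathcal P_1$, and has norm at most $\sum_ja_j-a_1$ on its orthogonal complement. This proves the eigenvalue bound.

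Define $W$ by $f_{Wv}(u)=\sqrt r\langle v,u\rangle$. It is an isometry onto the top eigenspace, and $W^\top\psi(u)=\sqrt r\,u$. The stated identity follows by homogeneity. ∎

### 8.2 Proof of Theorem 8.1

Let $h(s)=s^{\otimes\omega}/\|s\|^{\omega-1}$, with $h(0)=0$. Then $h(\|x\|^{\omega-1}x)=x^{\otimes\omega}$. Differentiation shows that $h$ is $2\omega$-Lipschitz.

> **Algorithm 2.** The input is $z_1,\dots,z_n$.
>
> 1. Compute $\widehat A=\mathsf{Factor}_m(\frac1n\sum_iz_iz_i^\top)$ and $y_i=\widehat A^+z_i$.
> 2. Let $\widehat W$ hold the top $r$ left singular vectors of the $m\times m^3$ matrix $\widehat F=\frac1n\sum_iy_i^{\otimes4}$. Set $s_i=\sqrt{\mu/r}\,\widehat W^\top y_i$.
> 3. For each $a$, output the $\widehat T_a\in V$ minimizing $\sum_i\big((z_i)_a-\langle\widehat T_a,h(s_i)\rangle\big)^2$.

The claim about smoothed networks is Lemma 5.1. Let $\Gamma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$, and let $\xi=(r+\omega)^{-K\omega}\varepsilon/R$ for a large absolute constant $K$. By Fact 5.4, the stated sample size ensures with probability at least $1-\delta$ that
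$$\|\Gamma-I\|\le\xi,\qquad\Big\|\frac1n\sum_i\phi(x_i)^{\otimes4}-F\Big\|\le\xi.\tag{6}$$

Corollary 5.3 with $A=M\Sigma^{1/2}$ identifies $y_i$ with $\Gamma^{-1/2}\phi(x_i)$. Hence $\|\widehat F\widehat F^\top-FF^\top\|\le\Lambda\xi$. By Lemma 8.4 and Fact 7.3, some $U\in O(r)$ satisfies $\|\widehat W-WU\|\le\Lambda\xi$. Since $h$ is Lipschitz,
$$\|h(s_i)-(U^\top x_i)^{\otimes\omega}\|\le\Lambda\xi\|\phi(x_i)\|\qquad\text{for every }i.$$

Let $B$ and $\widehat B$ be the $n\times m$ matrices with rows $(U^\top x_i)^{\otimes\omega}/\sqrt n$ and $h(s_i)/\sqrt n$. Then $\|\widehat B-B\|\le\Lambda\xi\sqrt{\operatorname{Tr}\Gamma}$, and $\operatorname{Tr}\Gamma\le2m$. Moreover, $B^\top B$ is orthogonally similar to $\Sigma^{1/2}\Gamma\Sigma^{1/2}\succeq I/2$. So $\sigma_m(\widehat B)\ge1/2$ when $K$ is large.

Put $T_a'=(U^\top)^{\otimes\omega}T_a^*$. The vector of responses $(z_i)_a/\sqrt n$ equals $BT_a'$, so $\widehat T_a=\widehat B^+BT_a'$. Consequently
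$$\|\widehat T_a-T_a'\|=\|\widehat B^+(B-\widehat B)T_a'\|\le\Lambda\xi R\le\varepsilon.$$
As in Section 6, step 1 is a thin singular value decomposition, and the total time is $\operatorname{poly}(n)\cdot d$. ∎

### 8.3 Other Rotation-Invariant Seeds

As in [CLLZ22], the seed may have any known rotation-invariant law whose relevant moments are finite and can be estimated. For such a seed and a standard Gaussian $g$,
$$\mathbb Ex^{\otimes2j}=c_j\,\mathbb Eg^{\otimes2j},\qquad\text{where }c_j=\mathbb E\|x\|^{2j}/\mathbb E\|g\|^{2j}.$$

In Algorithm 1, divide the $j$-th raw empirical moment by $c_j$, for $j\le3$, before forming central moments, and take any nonzero sample as $z_1$. In Algorithm 2, rescale the seed so that $c_\omega=1$. Then $\Sigma$ is unchanged, and $F$ changes only through $\beta$, which can only be at least $1$ and is polynomially bounded when $c_{2\omega}$ is.

With polynomially bounded $c_j^{\pm1}$, the proofs apply as written once $n$ is large enough for (4) or (6), respectively. For instance, polynomial bounds on the seed moments up to order $12$ or $8\omega$ give polynomial sample size at constant $\delta$, by Chebyshev's inequality.

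## References

- [ABR01] S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.
- [AD19] E. Araya, Y. De Castro. Latent distance estimation for random geometric graphs. NeurIPS, 2019.
- [AGHKT14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- [AMWB23] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. ICML, 2023. arXiv:2209.11924.
- [CCZ25] H. Chen, S. Chen, A. R. Zhang. A provably efficient method for tensor ring decomposition and its applications. Preprint, 2025.
- [CLLZ22] S. Chen, J. Li, Y. Li, A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.
- [DLMF] *NIST Digital Library of Mathematical Functions*, §18.18.
- [FK94] J. Faraut, A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
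- [FZ26] M. Fernandez V, Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
- [IRS12] G. Ivanyos, L. Rónyai, J. Schicho. Splitting full matrix algebras over algebraic number fields. *J. Algebra*, 2012.
- [MKKK10] K. Murota, Y. Kanno, M. Kojima, S. Kojima. A numerical algorithm for block-diagonal decomposition of matrix ∗-algebras with application to semidefinite programming. *Japan J. Indust. Appl. Math.*, 2010.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 11. Cambridge, 2014.
- [TBSSR16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.
- [YWS15] Y. Yu, T. Wang, R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.
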